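\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}[1]{{#1}^{\mathrm{T}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{On the Closest Regular Polygon:\\ Polynomial Time in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two outer Napoleon transformations carry three points of $\R^d$ to an equilateral triangle nearest to them in the least-squares sense.
For $n$ points and the regular $n$-gon one must also decide which point goes to which vertex, and there are $(n-1)!/2$ essentially different choices.
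We prove that $n^{O(d)}$ candidates always suffice, and that for every fixed $d$ a closest regular $n$-gon, with center, size, plane, rotation and labeling all free, can be computed exactly in polynomial time.
Nothing is assumed about the points.
When $d$ is part of the input, the problem is NP-hard.
\end{abstract}

\section{Introduction.}

By Napoleon's theorem, the centers of the equilateral triangles built outward on the sides of a triangle are themselves the vertices of an equilateral triangle \cite{coxeter}.
Arslan and Koditschek \cite{arslan} found that this construction solves an optimization problem: performed twice on three points of $\R^d$, it minimizes the total squared distance that they must travel to become equilateral.
Napoleon's construction extends to planar polygons \cite{neumann}, and the least-squares fit of a regular polygon to $n$ points is given by a singular value decomposition \cite{schonemann}.
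Both extensions, however, take the cyclic order of the points as given.
Three points can be joined in only one way, but for $n$ points the choice of order is the whole difficulty.

This choice arises whenever interchangeable robots must form a pattern, and the regular polygon is a standard target \cite{flocchini,coleman}.
A natural approach is to count the assignments that become optimal as the pattern moves.
Rote \cite{rote} did this for partial matchings under translation along a line.
Recently Bhattacharjee, Campbell and Shome \cite{bcs} proved that $n(n-1)$ assignments suffice when one planar set of $n$ points is rotated against another, which settles our problem for $d=2$.
In space the plane of the polygon is unknown as well, and there is no longer a single angle to sweep.
Nor is a polynomial count automatic: even shortest paths in a planar graph can change $n^{\Omega(\log n)}$ times as one parameter varies \cite{gajjar}.
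We know of no earlier exact polynomial-time algorithm for any $d\geq3$.

In this paper we give one for every fixed dimension.
Let $n\geq 3$, $d\geq 2$ and $x_1,\ldots,x_n\in\R^d$.
A \emph{closest regular polygon} is a solution of\footnote{We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product. A regular polygon is planar and convex, with its vertices listed in order, and it may have radius zero.}
\begin{equation}\label{eq.problem}
\begin{split}
\text{minimize } & \quad \sum_{i=1}^n \norm{x_i-y_{\sigma(i)}}^2\\
\text{subject to} & \quad y_1,\ldots,y_n \text{ is a regular $n$-gon in } \R^d,\\
& \quad \sigma \text{ is a permutation of } \{1,\ldots,n\}.
\end{split}
\end{equation}
We show that a list of $n^{O(d)}$ permutations contains an optimal one for every placement of the polygon, and even for every affine image of it (Theorem~\ref{thm.count}).
For fixed $d$, the list can be found and \eqref{eq.problem} solved in $n^{O(d)}$ arithmetic operations (Theorem~\ref{thm.algorithm}).
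The exponent in the count must grow linearly with $d$, and \eqref{eq.problem} is NP-hard if $d$ is unrestricted (Proposition~\ref{prop.limits}).

The proof has three parts.
First, every optimal assignment is a noncrossing matching with respect to one of $n^{O(d)}$ cyclic orders.
Here we use a count of turning angles, of the kind used in \cite{bcs} for rigid rotations, along with the power diagrams of least-squares assignment \cite{aurenhammer} and the link between minimal factorizations and noncrossing partitions \cite{biane}.
Second, such a matching is determined, up to six possibilities, by the solutions of ten subproblems that are smaller by a constant factor.
Third, an argument borrowed from the proof of the fractional Helly theorem \cite[Section~8.1]{matousek} turns this recursion into a polynomial bound.

\section{Optimal Labelings and Noncrossing Matchings.}

We measure directions, and positions on the unit circle, in \emph{units} of $2\pi/n$, and put
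\[
b_s := \bigl(\cos(2\pi s/n),\ \sin(2\pi s/n)\bigr), \qquad s\in\R .
\]
We call the indices of the given points \emph{robots} and the indices of the vertices $b_1,\ldots,b_n$ \emph{slots}, both read modulo $n$.
For $\bx=(x_1,\ldots,x_n)$ and a permutation, or \emph{labeling}, $\sigma$, define
\[
Z_\sigma := \sum_{i=1}^n x_i\,\tr{b}_{\sigma(i)}\in\R^{d\times 2},
\qquad
P(\bx):=\operatorname{conv}\{Z_\sigma\}.
\]
The solution for a fixed labeling is classical.\footnote{Here $\norm{Z}_*$ is the sum of the singular values of $Z$, and $\bar x$ is the centroid of $\bx$. Below, $J$ is the counter-clockwise rotation of $\R^2$ by a right angle.}

\begin{lemma}[cf.~\cite{schonemann}]\label{lem.procrustes}
For fixed $\sigma$, the minimum in \eqref{eq.problem} is
$\sum_i\norm{x_i-\bar x}^2-\norm{Z_\sigma}_*^2/n$.
It is attained by $y_j=\bar x+\frac1n\norm{Z_\sigma}_*Ub_j$, where $U\in\R^{d\times2}$ is an orthonormal polar factor of $Z_\sigma$.
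In particular, \eqref{eq.problem} has a solution for which $Z_\sigma$ is a vertex of $P(\bx)$.
\end{lemma}

\begin{proof}
Write $y_j=c+rUb_j$ with $r\geq0$ and $\tr UU=I_2$.
As $\sum_jb_j=0$, the cost equals
$\sum_i\norm{x_i-c}^2-2r\operatorname{tr}(\tr UZ_\sigma)+nr^2$.
The largest value of the trace is $\norm{Z_\sigma}_*$, and it remains to minimize over $c$ and $r$.
The last claim holds because $\norm{\cdot}_*$ is convex.
\end{proof}

A linear functional on $P(\bx)$ has the form $\sum_i\ip{a_i}{b_{\sigma(i)}}$, where $a_i=Lx_i$ for some $L\in\R^{2\times d}$.
We therefore study planar configurations $\ba=(a_1,\ldots,a_n)$.
The \emph{value} of a matching between some robots and equally many slots is the sum of $\ip{a_i}{b_j}$ over its edges $(i,j)$.
It is \emph{optimal} if no matching of the same robots and slots has a larger value.
Exchanging partners shows that any two edges $(i,j)$ and $(i',j')$ of an optimal matching satisfy
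\begin{equation}\label{eq.monotone}
\ip{a_i-a_{i'}}{b_j-b_{j'}}\geq 0 .
\end{equation}
We first describe how two matchings can tie.

\begin{lemma}\label{lem.tie}
Suppose that there are exactly two optimal matchings between $m$ distinct points of the plane and $m$ distinct points of the unit circle.
The points $p_1,\ldots,p_k$ and circle points $c_1,\ldots,c_k$ on which they differ can be numbered modulo $k$ so that the $c_j$ are in counter-clockwise order, the \emph{backward} matching sends $p_j$ to $c_j$, the \emph{forward} matching sends $p_j$ to $c_{j+1}$, and for all $j$
\begin{gather}
c_{j+1}-c_j=\sum_{l\neq j}\lambda_{jl}\,J(p_j-p_l)
\quad\text{with } \lambda_{jl}=\lambda_{lj}\geq0, \label{eq.stress}\\
\ip{p_j-p_{j-1}}{Jc_j}>0 . \label{eq.tangent}
\end{gather}
\end{lemma}

\begin{proof}
The matchings differ along one alternating cycle, since switching just one of several cycles would give a third optimum.
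If $k=2$, the tie says that $p_1-p_2$ is perpendicular to $c_2-c_1$.
Number the two points so that $c_2-c_1=\lambda J(p_1-p_2)$ with $\lambda>0$.
This gives \eqref{eq.stress}, and the left side of \eqref{eq.tangent} is $(1-\ip{c_1}{c_2})/\lambda>0$.

Let $k\geq3$.
By linear programming duality there are numbers $f_p,g_c$ with $\ip pc\leq f_p+g_c$, such that a matching is optimal exactly when equality holds on all its edges.
For each point $p$ of the cycle put $\ell_p(y):=\ip py-f_p$.
At a circle point of the cycle, the largest of these functions are those of its two partners.
No other function ties with them there, because an additional edge between a point and a circle point of the cycle extends to a third matching.
Hence $\ell_p$ is strictly the largest along the open chord joining the two partners of $p$, and these chords do not cross.
A closed polygon inscribed in a circle without crossings is convex.
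So the chords bound a convex polygon $Q$, which gives the numbering.

Let $Q_j$ be the part of $Q$ where $\ell_{p_j}$ is largest.
It is a convex polygon, bounded by $[c_j,c_{j+1}]$ and by segments $Q_j\cap Q_l$ whose outer normals point along $p_l-p_j$.
The outer normals of a polygon, weighted by side lengths, sum to zero.
This is \eqref{eq.stress}, with $\lambda_{jl}$ the length of $Q_j\cap Q_l$ divided by $\norm{p_j-p_l}$.

Finally, $\ell_{p_j}-\ell_{p_{j-1}}$ is negative at $c_{j-1}$, zero at $c_j$ and positive at $c_{j+1}$.
Thus $p_j-p_{j-1}$ has positive inner product with $c_j-c_{j-1}$ and with $c_{j+1}-c_j$.
The tangent $Jc_j$ is a positive combination of these two vectors, and \eqref{eq.tangent} follows.
\end{proof}

Fix a \emph{reference} configuration $\ba^-$ with a unique optimal labeling, and number the robots so that this labeling is $i\mapsto i$.
Let $\ba^+$ be $\ba^-$ rotated counter-clockwise by one unit.
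Its unique optimal labeling is $i\mapsto i+1$.
Call $\ba$ \emph{admissible} if, for all $i\neq i'$, the vector $a_i-a_{i'}$ is nonzero and its direction exceeds that of $a^-_i-a^-_{i'}$ by strictly between $0$ and $1$ unit.
No condition is placed on the lengths of these vectors.

We draw matchings as chords of a circle with $2n$ \emph{nodes}: slot $j$ at position $j$, and robot $i$ at position $i+\frac12$.
A set $S$ of nodes is \emph{alternating} if its robots and slots alternate around the circle.
When the optimal matching between the robots and slots of $S$ is unique, we denote it by $M_S$.

\begin{lemma}\label{lem.noncrossing}
If $\ba$ is admissible and the alternating set $S$ has a unique optimal matching, then no two edges of $M_S$ cross.
\end{lemma}

\begin{proof}
Let the robots of $S$ be $i_1<\cdots<i_m$, where we may assume $m\geq2$, and put $i_0:=i_m-n$.
Its slots are $s_1,\ldots,s_m$ with $i_{r-1}+1\leq s_r\leq i_r$.
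We move $m$ points, and $m$ slots on the unit circle, in four stages, each at constant speeds:
\begin{enumerate}
\item the points stay at $\ba^-$, and the $r$th slot moves clockwise from $i_r$ to $s_r$;
\item the points move linearly from $\ba^-$ to $\ba$;
\item the points move linearly from $\ba$ to $\ba^+$;
\item the $r$th slot moves clockwise from $s_r$ to $i_{r-1}+1$.
\end{enumerate}
The points remain distinct, and so do the slots.
As a permutation of $\{1,\ldots,m\}$, the optimal matching is the identity at the start, $M_S$ after stage~2, and the cycle $\gamma\colon r\mapsto r+1$ at the end.

The slot vectors of three different matchings are distinct points of a sphere in $\R^{2m}$, so they are not collinear.
At any given time, therefore, a triple tie is a linear condition of codimension two on $(\ba^-,\ba)$.
After a small perturbation of this pair, which preserves the hypotheses and $M_S$, there are no triple ties at any time and no ties at the ends of the stages.
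The values are analytic in time on each stage, so there are finitely many ties.

\emph{Every change is forward.}
When two matchings are optimal, the forward value minus the backward value is $G=\sum_j\ip{p_j}{c_{j+1}-c_j}$.
In stages 2 and 3 every difference of points turns strictly counter-clockwise, and \eqref{eq.stress} gives
\[
\dot G=\sum_{j<l}\lambda_{jl}\,\ip{\dot p_j-\dot p_l}{J(p_j-p_l)}>0 .
\]
In stages 1 and 4 we have $\dot c_j=-v_jJc_j$ with $v_j\geq0$.
The $v_j$ do not all vanish, since otherwise the tie would last to the end of the stage.
So $\dot G=\sum_jv_j\ip{p_j-p_{j-1}}{Jc_j}>0$ by \eqref{eq.tangent}.

\emph{The changes have total length $m-1$.}
For two robots at $p,p'$ whose current slots are $c,c'$, consider the angle from $p-p'$ to $c-c'$, in radians.
By \eqref{eq.monotone} it lies in $[-\pi/2,\pi/2]$.
Let $\Phi$ be the sum of these angles over all unordered pairs.
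It is the same at the start and at the end, because the two matched configurations differ by a rotation.

The chord from polar angle $\theta$ to polar angle $\theta'\in(\theta,\theta+2\pi)$ has argument
\begin{equation}\label{eq.chord}
(\theta+\theta'+\pi)/2 .
\end{equation}
The slots move clockwise by $n-m$ units in total, and each difference of points turns counter-clockwise by one unit.
So the continuous part of the change in $\Phi$ is
\[
\frac{2\pi}{n}\left(-\frac{m-1}{2}(n-m)-\binom m2\right)=-(m-1)\pi .
\]

Now consider a change involving $k$ robots.
Each angle jumps by an amount in $[-\pi,\pi]$, which \eqref{eq.chord} determines modulo $2\pi$.
For a robot outside the cycle, measure polar angles in $(0,2\pi)$ starting from its slot.
The jump for its pair with $p_j$ is half the polar angle of $c_{j+1}$ minus half that of $c_j$, and these jumps sum to zero.
Inside the cycle, let $\delta_j$ be the arc from $c_j$ to $c_{j+1}$.
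The pair $p_j,p_l$ jumps by $(\delta_j+\delta_l)/2$.
For $k\geq3$ this holds because that number lies in $(0,\pi)$, and for $k=2$ the angle passes from $-\pi/2$ to $\pi/2$ by \eqref{eq.stress}.
Hence $\Phi$ jumps by $(k-1)\pi$, and the numbers $k-1$ add up to $m-1$ over the whole motion.

\emph{Conclusion.}
A $k$-cycle is a product of $k-1$ transpositions.
So, for some $q$, the permutation $M_S$ is reached from the identity by $q$ transpositions, and $\gamma$ from $M_S$ by $m-1-q$.
The identity and $\gamma$ are the two matchings that join neighboring nodes of $S$.
The unions of $M_S$ with them thus have at least $m-q$ and $q+1$ components, or $m+1$ in total.
These components contain each of the $m$ edges of $M_S$ twice, so some component contains only one.
That edge joins neighbors and crosses nothing.
If $m\geq2$, deleting its two nodes lowers both $m$ and the total number of components by one.
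By induction there are no crossings.
\end{proof}

\section{Reconstruction of Optimal Matchings.}

Throughout this section $I$ is an arc of length at most $n/2$ with nodes as endpoints.
We regard it as an interval of the real line, and we say that an edge in $I$ \emph{passes over} the nodes strictly between its ends, which lie \emph{under} it.
If $\nu$ is the midpoint of $I$, the \emph{height} of robot $i$ is $\ip{a_i}{b_\nu}$.
We assume that $\ba$ is admissible, that the heights are distinct, and that different matchings of the same nodes have different values.
A subset $T$ of an alternating set $S$ is \emph{closed} if $M_S$ matches it within itself.
In that case $M_T$ is the restriction of $M_S$.

\begin{lemma}\label{lem.height}
Let $S\subset I$ be alternating.
If the edge of $M_S$ at robot $t$ passes over a robot $u\in S$, then $u$ is higher than $t$.
\end{lemma}

\begin{proof}
Let the edges be $(t,k)$ and $(u,l)$, and suppose $t<u<k$.
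The other case is the mirror image, with $\ba^+$ in the role of $\ba^-$.
By Lemma~\ref{lem.noncrossing}, $t<l<k$.
So $\rho:=(t+u)/2$ and $\mu:=(l+k)/2$ satisfy $\mu\geq\rho+1$.

By \eqref{eq.monotone} for $\ba^-$, the direction of $a_u^--a_t^-$ lies in $[\rho,\rho+n/2]$.
Hence $a_u-a_t$ has a direction $\alpha\in(\rho,\rho+n/2+1)$.
By \eqref{eq.monotone} for $M_S$, $\alpha\notin(\mu,\mu+n/2)$.
It follows that $t+\frac12\leq\rho<\alpha\leq\mu<k$.
Thus $\alpha$ is interior to $I$, and $\ip{a_u-a_t}{b_\nu}>0$.
\end{proof}

A \emph{run} is a set of consecutive nodes of $S$ in the order of $I$.
The \emph{block} of a robot is the longest run that contains it and no lower robot.
By Lemma~\ref{lem.height}, the robots of a block are matched inside that block.
A block of even size is therefore closed.
A block of odd size begins and ends with a slot, and exactly one edge of $M_S$ leaves it.
The blocks depend only on the order of the heights, but the leaving edge has many possible ends.
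The next lemma limits the effect of replacing such an end by one that is fixed in advance.

\begin{lemma}\label{lem.replace}
Let $S\subset I$ be alternating, let $B$ be a block of odd size, and let $(t,k)\in M_S$ be the edge with $t\notin B$ and $k\in B$.
Suppose that either
\begin{enumerate}
\item[(a)] $T=(S\setminus B)\cup\{k\}$, $v=k$, and $v'$ is another slot of $B$; or
\item[(b)] $T=B\cup\{t\}$, $v=t$, and $v'\neq t$ is the robot of $S$ adjacent to $B$ on the same side as $t$.
\end{enumerate}
Let $T'$ be $T$ with $v$ replaced by $v'$.
Then every edge of $M_T$ that is separated from $v'$ by another edge of $M_T$ belongs to $M_{T'}$.
\end{lemma}

\begin{proof}
Both $T$ and $T'$ are alternating, and $T$ is closed.
By uniqueness of the optima, the symmetric difference of $M_T$ and $M_{T'}$ contains no cycle.
It is thus a single path $v=z_0,z_1,\ldots,z_{2q}=v'$.
We claim that this path does not cross itself.

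Suppose that its edges $(r,j)$ and $(r',j')$ cross, with $r$ lower than $r'$.
One is in $M_T$ and the other in $M_{T'}$.
Put $M:=M_S$ if $(r,j)\in M_T$, and $M:=M_{T'}$ otherwise.
Then $M$ contains $(r,j)$, and it also matches $r'$ to some slot $l$.
Indeed, in case (b) the robot $v$ passes over $v'$, so it is the lowest robot of $T\cup T'$, and $r'\neq v$.

The edge $(r',j')$ does not pass over $r$.
This follows from Lemma~\ref{lem.height} unless $r=v$, and then $r$ lies outside the interval spanned by $T'$.
Since the two edges cross, $j$ lies between $r'$ and $j'$.
The edge $(r',l)$ of $M$ neither passes over $r$ nor crosses $(r,j)$, so it does not pass over $j$.
Hence $j$ lies strictly between $l$ and $j'$.

Let $f(s):=\ip{a_{r'}-a_r}{b_s}$.
As $r'$ is higher than $r$, the direction of $a_{r'}-a_r$ is less than $n/4$ from $\nu$, and so less than $n/2$ from every position in $I$.
On $I$ the function $f$ therefore decreases strictly with distance from that direction, which gives $f(j)>\min\{f(l),f(j')\}$.
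But $f(l)\geq f(j)$ by \eqref{eq.monotone}.
So $f(j)>f(j')$, and replacing the two crossing edges by $(r,j')$ and $(r',j)$ increases the total value.

Write the crossing edges as $z_iz_{i+1}$ and $z_{i'}z_{i'+1}$.
Since $i'-i$ is odd, the new edges are $z_iz_{i'}$ and $z_{i+1}z_{i'+1}$, and the result is again a path from $v$ to $v'$ on the same nodes.
Its edges, taken alternately and joined to those of $M_T\cap M_{T'}$, form matchings of $T$ and $T'$ whose combined value exceeds that of the optima.
This contradiction proves the claim.

No node of $T\cap T'$ lies between $v$ and $v'$, so the chord $v'v$ closes the path to a polygon without crossings, which must be convex.
Suppose that an edge $g$ of the path is separated from $v'$ by an edge $g'\in M_T$.
Then $g'$ is not a side of this convex polygon, so it belongs to both matchings.
But the path must cross $g'$ to get from $g$ to $v'$, contrary to Lemma~\ref{lem.noncrossing}.
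\end{proof}

\begin{lemma}\label{lem.recursion}
Let $S\subset I$ be alternating, with $m\geq160$ robots.
There are alternating sets $S_1,\ldots,S_{10}\subset S$, not necessarily distinct and with at most $0.995\,m$ robots each, and a rule that forms from $M_{S_1},\ldots,M_{S_{10}}$ a list of at most six matchings containing $M_S$.
The sets and the rule depend only on $S$ and on the order of the heights.
\end{lemma}

\begin{proof}
The set $S$ is the block of its lowest robot.
Removing the lowest robot from a block with $p\geq 2$ robots leaves two runs, one of which is a block with at least $(p-1)/2$ robots.
Descend in this way from $S$, and let $B_3\supset B_2\supset B_1$ be the first blocks reached with at most $m/2$, $m/8$ and $m/32$ robots.
As $m\geq160$, they have more than $m/5$, $m/20$ and $m/80$ robots, respectively.
If some $B_j$ has even size, then $M_S=M_{B_j}\cup M_{S\setminus B_j}$ and we are done.
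Assume that all three have odd size.

For $j=1,2$, the set $B_{j+1}\setminus B_j$ consists of two runs of even size, one possibly empty.
Let $R_j$ be the longer one; it has more than $m/200$ robots.
Let $k^-$ and $k^+$ be the first and last slots of $B_1$.
We take the following sets, all of which are alternating and small enough:
\begin{itemize}
\item $R_j$ and $S\setminus R_j$, for $j=1,2$;
\item the \emph{inner} sets $B_j\cup\{u\}$, for $j=2,3$ and each of the at most two robots $u$ adjacent to $B_j$;
\item the \emph{outer} sets $(S\setminus B_1)\cup\{k^-\}$ and $(S\setminus B_1)\cup\{k^+\}$.
\end{itemize}

Let $e_j$ be the edge of $M_S$ leaving $B_j$.
If $e_j=e_{j+1}$, then $B_{j+1}\setminus B_j$ is closed.
The edge $e_j$ separates its two runs, so each of them is closed, and $M_S=M_{R_j}\cup M_{S\setminus R_j}$.
These are the first two entries of the list.

Now let $e_1\neq e_2$ and $e_2\neq e_3$, so that $e_1$ lies in $B_2$ and both ends of $e_2$ lie in $B_3\setminus B_1$.
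Let $E$ be the set of edges of $M_S$ with an end in $B_1$.
For $j=2,3$, let $u_j$ be the robot adjacent to $B_j$ on the side where $e_j$ leaves.
Either $u_j$ is an end of $e_j$, in which case $E$ is contained in the optimal matching of the closed set $B_j\cup\{u_j\}$, or $u_j$ lies under $e_j$.
Suppose the latter for both $j$.
If $e_2$ does not pass over $B_1$, it separates $E$ from $u_2$.
If it does, it separates $E$ from $u_3$, which is outside $B_3$.
By Lemma~\ref{lem.replace}(b), in all cases $E$ can be read from the optimal matching of one of the four inner sets.

It remains to recover $M_S$ from $E$.
We know $e_1=(t,k)\in E$, and the missing edges are the other edges of $M_T$, where $T=(S\setminus B_1)\cup\{k\}$.
If $k$ is $k^-$ or $k^+$, then $T$ is an outer set.
Otherwise $k^-$ and $k^+$ are on opposite sides of $e_1$.
By Lemma~\ref{lem.replace}(a), each remaining node has the same partner in $M_S$ as in the outer set whose added slot is across $e_1$ from that node.
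This gives the other four entries.
\end{proof}

\section{Computation of Closest Regular Polygons.}

Multiplying the numbers of possibilities for the ten subproblems would give a useless bound.
The subproblems, however, all depend on the same few parameters, and this can be exploited as follows.
For finite families $\mathcal F_1,\ldots,\mathcal F_p$ of sets, let $N(\mathcal F_1,\ldots,\mathcal F_p)$ be the number of ways to choose one member of each with a common point.

\begin{lemma}\label{lem.helly}
If each $\mathcal F_i$ consists of pairwise disjoint convex subsets of $\R^D$, and $p\geq D$, then
\[
N(\mathcal F_1,\ldots,\mathcal F_p)\leq\sum_{i_1<\cdots<i_D}N(\mathcal F_{i_1},\ldots,\mathcal F_{i_D}).
\]
\end{lemma}

\begin{proof}
Pick a common point for each choice counted on the left, and shrink every set to the convex hull of the picked points that it contains.
The left side is unchanged, the right side does not increase, and all sets are now compact.

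For a choice $K_1,\ldots,K_p$, let $z$ be the lexicographically least common point.
The points lexicographically smaller than $z$ form a convex set that misses $\bigcap_iK_i$.
By Helly's theorem, it misses the intersection of some $D$ of the $K_i$.
So $z$ is the least common point of these $D$ sets.
They determine $z$, and $z$ determines the whole choice by disjointness.
\end{proof}

\begin{theorem}\label{thm.count}
There is an absolute constant $C$ such that, for all $n\geq3$ and all $x_1,\ldots,x_n\in\R^d$, the polytope $P(\bx)$ has at most $n^{Cd}$ vertices.
\end{theorem}

\begin{proof}
Append the coordinate $n^{2i}$ to $x_i$.
The old polytope is a projection of the new one, so it suffices to treat the new points, for which $L$ ranges over a space of dimension $D=2d+2$.
The points are now distinct.
Moreover, different matchings of the same robots and slots have different values as linear functions of $L$.
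To see this, let $i$ be the last robot on which they differ.
In the new coordinate its contribution has norm at least $(4/n)n^{2i}$, which exceeds the bound $2\sum_{i'<i}n^{2i'}$ for all earlier robots together.
Call $L$ \emph{generic} if it gives no ties between such matchings.
Generic $L$ form an open dense set.

Consider the at most $n^3$ hyperplanes
\begin{equation}\label{eq.arrangement}
\ip{L(x_i-x_{i'})}{b_{j/4}}=0,\qquad i<i',\quad 0\leq j<2n .
\end{equation}
They cut the space into $n^{O(D)}$ open convex cells.
Every vertex of $P(\bx)$ is optimal for a generic $L$ in some cell, so it is enough to count the labelings that arise from one cell $\Omega$.

On $\Omega$, the direction of each $L(x_i-x_{i'})$ stays in an interval of a quarter unit.
Choose $L_0\in\Omega$, and let $\ba^-$ be $L_0\bx$ rotated clockwise by half a unit.
If its optimal labeling $\sigma$ is not unique, make it so by adding a small positive multiple of $b_{\sigma(i)}$ to each $a_i^-$.
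With this reference and the corresponding numbering of the robots, $L\bx$ is admissible for every $L\in\Omega$.

Fix an arc $I$ as in the previous section.
Its midpoint is a multiple of $1/4$, so by \eqref{eq.arrangement} the heights are distinct and their order is constant on $\Omega$.
For an alternating set $S\subset I$, let $\mathcal F_S$ consist of the regions of $\Omega$ on which the various matchings of $S$ are uniquely optimal.
These regions are open, convex and pairwise disjoint.
In particular, every nonempty intersection of them contains a generic $L$.
Let $N_m$ be the largest value of $N(\mathcal F_{T_1},\ldots,\mathcal F_{T_D})$ over all arcs $I$ and all alternating sets $T_1,\ldots,T_D\subset I$, not necessarily distinct, with at most $m$ robots each.
Here $m$ need not be an integer.

Let $m\geq200$.
Apply Lemma~\ref{lem.recursion} to each $T_i$ with more than $0.995\,m$ robots, and replace each other $T_i$ by ten copies of itself.
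This gives $10D$ sets, independent of $L\in\Omega$, with at most $0.995\,m$ robots each.
For generic $L$, their optimal matchings determine $(M_{T_1},\ldots,M_{T_D})$ up to $6^D$ possibilities.
By Lemma~\ref{lem.helly},
\[
N_m\leq 6^D\binom{10D}{D}N_{0.995m}\leq(60e)^D\,N_{0.995m}.
\]
Since $N_{200}\leq(200!)^D$, we obtain $N_n\leq n^{O(D)}$ after $O(\log n)$ steps.
Taking all $T_i$ equal shows that a single set has at most $N_n$ optimal matchings for generic $L\in\Omega$.

Finally, let $M$ be the optimal matching of all $2n$ nodes for a generic $L\in\Omega$.
By Lemma~\ref{lem.noncrossing}, the shorter arcs cut off by its edges are nested or disjoint; for a diameter, take either arc.
The maximal ones partition the nodes into closed arcs of length at most $n/2$.
Merge adjacent arcs as long as this bound is kept.
At most three remain, since four would give two disjoint arcs longer than $n/2$.
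There are at most $(2n)^3$ such partitions, and each allows at most $N_n^3$ matchings $M$.
\end{proof}

\begin{theorem}\label{thm.algorithm}
There is an absolute constant $C'$ such that, for each fixed $d\geq2$, an optimal labeling for \eqref{eq.problem} can be found with $O(n^{C'd})$ arithmetic operations and comparisons, given $\bx$ and the vectors $b_{j/4}$.
Lemma~\ref{lem.procrustes} then gives a closest regular polygon.
For fixed $d$ and rational $\bx$, an optimal labeling can also be found in a polynomial number of bit operations.
\end{theorem}

\begin{proof}
Follow the previous proof.
List the cells $\Omega$ of \eqref{eq.arrangement}, and find the numbering of the robots for each by solving one assignment problem.
For each cell, and each arc $I$ with an even number of nodes, apply Lemma~\ref{lem.recursion} repeatedly, starting from the set of these nodes.
The recursion has depth $O(\log n)$ and ten branches at each step, so it involves $n^{O(1)}$ sets $S$.

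Working upward, we list the matchings of $S$ that have a nonempty region in $\mathcal F_S$.
If $S$ has fewer than $160$ robots, all its matchings are candidates.
Otherwise, apply the rule of Lemma~\ref{lem.recursion} to every choice from the ten lists below $S$, and discard outputs that are not matchings of $S$.
This leaves at most $6N_n^{10}$ candidates, including every matching that is optimal for a generic $L\in\Omega$.
Consequently a candidate has a nonempty region exactly when it beats all the other candidates at some $L\in\Omega$.
This is a linear program in fixed dimension, which takes time linear in the number of constraints \cite{megiddo}.
At most $N_n$ candidates survive.

Combining the lists over all partitions into at most three arcs gives $n^{O(d)}$ labelings, including one for each vertex of the original $P(\bx)$.
Return one with the largest value of
\[
\norm{Z_\sigma}_*^2=\operatorname{tr}(\tr Z_\sigma Z_\sigma)+2\sqrt{\det(\tr Z_\sigma Z_\sigma)} .
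\]
Two such numbers can be compared by squaring.

For rational input, solve the linear programs by trying all bases, which is still polynomial for fixed $d$.
Each test then asks for the sign of a real expression of bounded degree in the coordinates and the $4n$th roots of unity, with coefficients of polynomial bit length.
After clearing denominators, this is an algebraic integer of degree at most $4n$ whose conjugates are bounded by $2^{\mathrm{poly}}$.
If it is nonzero, the product of its conjugates has modulus at least one, so polynomially many digits decide its sign.
\end{proof}

\begin{remark}
The same list contains a maximizer of every convex function of $Z_\sigma$.
For fixed $d$ it thus also yields, in polynomial time, a closest regular polygon of prescribed radius and a closest affine image of a regular polygon.
In the latter problem one maximizes the Frobenius norm of $Z_\sigma$.
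\end{remark}

The dependence on the dimension cannot be removed.

\begin{proposition}\label{prop.limits}
For fixed $d$ and generic $\bx$, the polytope $P(\bx)$ has $\Omega(n^{2d-2})$ vertices.
If $d$ is part of the input, finding an optimal labeling for \eqref{eq.problem} is NP-hard.
\end{proposition}

\begin{proof}
Choose $u\in\R^2$ so that the numbers $\ip u{b_j}$ are distinct, and let $L=u\tr\xi$.
If the numbers $\ip\xi{x_i}$ are distinct, the unique optimal labeling pairs the two lists in sorted order.
Different orderings of $\bx$ by linear functionals thus give different vertices, and a generic $n$-point set in $\R^d$ has $\Theta(n^{2d-2})$ such orderings \cite{cover}.

For hardness we use the problem of splitting the $2q$ vertices of a graph into equal halves so as to cut the most edges.
Maximum cut, which is NP-hard \cite{garey}, reduces to it by adding isolated vertices, and we may assume that $q$ is large.
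Let $x_1,\ldots,x_{2q}$ be the signed incidence vectors of the vertices, with one coordinate for each edge.
Put $n:=2q^4$ and $p:=n/2-q$.
Take a unit vector $e_0$ in a new coordinate, and add $p$ robots at $n^4e_0$ and $p$ robots at $-n^4e_0$.
Then $Z_\sigma=n^4e_0\tr z+W$, where $z$ is the signed sum of the vertices assigned to the added robots, and $\norm W_*\leq(2q)^{3/2}$.

Let $\Lambda\geq1$ be the value of $\norm z$ when the two groups occupy antipodal arcs of $p$ consecutive slots.
Every other placement has $\norm z\leq\Lambda-\Omega(n^{-2})$.
Indeed, let $u$ be the direction of $z$, and let $z^*$ come from antipodal arcs carrying the $p$ largest and the $p$ smallest values of $\ip u{b_j}$.
Then $\norm z\leq\ip{z^*}u$, which settles the claim if the angle between $z^*$ and $u$ is at least $\pi/(2n)$.
If the angle is smaller, the values on each arc differ from all other values by $\Omega(n^{-2})$, and any other placement loses that much.

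As $n^2$ is of larger order than $\norm W_*$, an optimal labeling uses antipodal arcs, say with $z=\Lambda u$.
The graph's vertices then fill two arcs of $q$ slots centered at $\pm Ju$, which defines a bisection.
If it cuts $\kappa$ edges, then $\norm{WJu}=2\sqrt\kappa+O(q^{3/2}(q/n)^2)$.
Also
\[
n^4\Lambda+\norm{WJu}\leq\norm{Z_\sigma}_*\leq\norm{Z_\sigma u}+\norm{Z_\sigma Ju}
\leq n^4\Lambda+\frac{\norm{Wu}^2}{2n^4}+\norm{WJu}.
\]
Hence $\norm{Z_\sigma}_*=n^4\Lambda+2\sqrt\kappa+O(q^{-4})$.
Every bisection arises from such a labeling, and distinct values of $\sqrt\kappa$ differ by $\Omega(1/q)$.
So an optimal labeling gives a maximum bisection.
\end{proof}

We close by returning to the robots that motivated \cite{arslan}.
By Theorem~\ref{thm.algorithm}, a team of any size in three-dimensional space can compute in polynomial time a regular ring that it reaches with the least total squared displacement.
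Our constants $C$ and $C'$ are far too large for practical use, and the smallest possible exponent is unknown even for $d=3$.

\end{document}
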